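# A Short Proof of Convergence for Variational Inference with Overlapping Clusters and Deterministic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for the algorithm VIP\* of Geiger, Meek & Wexler (2006). After a cluster is updated, the log-ratio of the approximation to the target has the same conditional mean for every instantiation of that cluster. Averaging this mean under the old and the new approximation proves the theorem and gives the exact decrease in KL divergence. Zero potentials are allowed, and one convention concerning them is corrected.

## 1. Introduction

Variational inference replaces an intractable distribution $P$ by a tractable distribution $Q$, chosen to make the KL divergence $D(Q\,\|\,P)$ small. Wiegerinck (2000) takes $Q$ to be a product of potentials on overlapping clusters and improves one potential at a time. Algorithm VIP\* of Geiger, Meek & Wexler (2006), henceforth GMW, lets each potential be a product of smaller tables and revises these tables together. Their main result, Theorem 1, says that every iteration lowers the divergence unless $Q$ is stationary.

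Earlier proofs solve an optimization problem over one potential. Wiegerinck uses Lagrange multipliers, and Koller & Friedman (2009, Section 11.5) also differentiate the objective. GMW expand the entropy of $Q$, rewrite the divergence in terms of un-normalized functions, minimize the resulting expression, and match the minimizer with their update.

This paper makes two contributions. First, we prove the theorem by checking that the revised distribution $Q'$ makes the conditional mean of $\log(Q'/P)$ given the cluster constant. One line then gives

$$D(Q\,\|\,P)=D(Q\,\|\,Q')+D(Q'\,\|\,P).$$

No entropy, derivative, cluster marginal or normalizing constant is computed.

Second, we resolve a conflict about conditioning on events of probability zero. GMW's descent argument uses the fact that an update does not depend on the potential it replaces, and we prove the full theorem for the update with this property. They also declare such conditionals to be uniform. Taken literally, that convention destroys the property and can make the divergence increase. Section 5 gives an example, and shows that our proof covers the uniform convention as well whenever the update does not enlarge the support of $Q$.

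The identity above is an instance of the Pythagorean identity for KL divergence (Csiszár, 1975). The closest version is that of Tran (2018, Theorem 23), who optimizes a marginal while holding a conditional fixed. Obtaining such identities by averaging a log-ratio is a standard device, used systematically by Dymetman (2026). What we add is a direct verification for the factored update of VIP\*, zeros included. None of these results is assumed.

## 2. Background

Let $X$ be a finite set of variables with finite domains, and let

$$P(x)\propto\prod_i\Psi_i(d_i),\qquad Q(x)\propto\prod_j\Phi_j(c_j),\qquad \Phi_j(c_j)=\prod_{l=1}^{n_j}\Phi_{jl}(c_{jl}).$$

All potentials are non-negative. The symbols $d_i$, $c_j$ and $c_{jl}$ denote the restrictions of $x$ to a set $D_i$, a *cluster* $C_j$, and a subset $C_{jl}\subseteq C_j$. Any of these sets may overlap.

We write $\operatorname{supp}Q$ for $\{x:Q(x)>0\}$ and put $\log 0=-\infty$. Expectations range only over points of positive probability. The one fact we need about $D(S\,\|\,T)=E_S[\log(S/T)]$ is that it is non-negative and vanishes only when $S=T$ (Cover & Thomas, 1991, Theorem 2.6.3).

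The following assumptions originate with Wiegerinck (2000, Section 4) and were named by GMW.

**Definition [Compatibility]:** $Q$ is *self compatible* if for every cluster $C_j$ and every set $A=C_k$ there is an index $l$ such that, for all values of the potentials,

$$Q(A|c_j)=Q(A|c_{jl})\quad\text{whenever }Q(c_j)>0. \tag{1}$$

It is *compatible wrt $P$* if the same holds for every set $A=D_i$.

**Definition [Stationary point]:** $Q$ is *stationary* if $D(S\,\|\,P)\ge D(Q\,\|\,P)$ for every $j$ and every distribution $S(x)\propto w(c_j)Q(x)$ with $w\ge0$.

GMW use this term without defining it. Varying a positive entry of any table $\Phi_{jl}$ produces such an $S$. Our definition therefore implies the usual condition that the derivative of the divergence in every finite parameter $\log\Phi_{jl}(c_{jl})$ is zero.

## 3. The Multiple Potential Update

An iteration of VIP\* updates each cluster in turn. Fix a cluster $C_j$. Its *terms* are the functions $\log\Psi_i$, with scope $D_i$, and the functions $-\log\Phi_k$ for $k\ne j$, with scope $C_k$. A term with scope $A$ is *omitted* if $Q(A|c_j)=Q(A)$ for all $c_j$. Every other term is assigned to one index $l$ satisfying Eq. 1. With $T_l$ denoting the terms assigned to $l$, the update is

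$$\log\Phi'_{jl}(c_{jl})=\sum_{u\in T_l}E[u\mid c_{jl}],\qquad l=1,\dots,n_j. \tag{2}$$

This is Eq. 6 of GMW, with the sets $T_l$ in place of their indicator functions. The restriction $k\neq j$ is implicit there and explicit in Wiegerinck (2000, Eq. 5).

Replacing $\Phi_j$ by $\Phi'_j=\prod_l\Phi'_{jl}$ gives the revised distribution $Q'$. The algorithm then calls DistributeEvidence to restore consistency of the junction tree from which it reads conditionals. This step does not change the distribution (Wiegerinck, 2000, Section 6), and our proof applies whichever potentials represent $Q$ when an update begins.

It remains to specify the conditionals when there are zeros. Let

$$R(x)\propto\prod_{k\ne j}\Phi_k(c_k)$$

be the distribution obtained from $Q$ by setting $\Phi_j=1$. A factor that depends only on $c_j$ cancels on conditioning, so every distribution $S(x)\propto\Phi(c_j)R(x)$ satisfies

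$$S(x|c_j)=R(x|c_j)\quad\text{whenever }S(c_j)>0. \tag{3}$$

Since $R$ has the same form as $Q$, it also satisfies Eq. 1. Hence, for the scope $A$ of a term in $T_l$ and for $Q(c_j)>0$,

$$Q(A|c_{jl})=Q(A|c_j)=R(A|c_j)=R(A|c_{jl}).$$

Thus every conditional that the algorithm uses is the same under $R$ as under $Q$, wherever $Q$ defines it. *We take the conditionals under $R$ throughout*, both in Eq. 2 and in the test for omission. This is what it means for the update not to depend on the old $\Phi_j$. Instantiations of $R$-probability zero are ignored. Their table entries have no effect on $Q'$ and may be given any non-negative values.

## 4. Proof of Convergence

Lemma 1 shows that an update makes a conditional mean constant, and Theorem 1 averages that mean. The regrouping of terms that opens the lemma's proof is the idea of Wiegerinck's Section 4 and GMW's Lemma 3.

**Lemma 1** *Let $Q$ be self compatible and compatible wrt $P$, with $\operatorname{supp}Q\subseteq\operatorname{supp}P$. Then updating $C_j$ yields a distribution $Q'$ with $\operatorname{supp}Q\subseteq\operatorname{supp}Q'\subseteq\operatorname{supp}P$, and there is a constant $\kappa$ such that*

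$$E_R\Big[\log\frac{Q'}{P}\,\Big|\,c_j\Big]=\kappa\quad\text{whenever }Q'(c_j)>0. \tag{4}$$

**Proof:** Let $R(c_j)>0$. A term $u\in T_l$ has $E_R[u|c_j]=E_R[u|c_{jl}]$ by Eq. 1. An omitted term has $E_R[u|c_j]=E_Q[u]$, a constant that is finite because all potentials are positive on $\operatorname{supp}Q$. On $\operatorname{supp}R$ no term equals $+\infty$, and the terms add up to $\log(P/R)$ plus a constant. Summing Eq. 2 over $l$ therefore gives

$$\log\Phi'_j(c_j)=E_R\Big[\log\frac PR\,\Big|\,c_j\Big]+\text{const}. \tag{5}$$

In particular, $\Phi'_j(c_j)>0$ exactly when $R(\cdot|c_j)$ is supported within $\operatorname{supp}P$. So $\Phi'_jR$ vanishes outside $\operatorname{supp}P$ and, by Eq. 3 with $S=Q$, is positive on $\operatorname{supp}Q$. Hence $Q'\propto\Phi'_jR$ is a distribution with the stated support. Moving the expectation in Eq. 5 to the left side gives Eq. 4. □

**Theorem 1 (Convergence of VIP\*)** *Suppose that initially $Q$ is self compatible, is compatible wrt $P$, and vanishes wherever $P$ does. Then every update preserves these three properties and lowers $D(Q\,\|\,P)$ by exactly $D(Q\,\|\,Q')$. Every iteration lowers $D(Q\,\|\,P)$ strictly unless $Q$ is stationary.*

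**Proof:** The two compatibility properties depend only on the form of $Q$, which never changes. Lemma 1 preserves the third property.

Consider the update of $C_j$ and any distribution $S\propto w(c_j)Q$. Both $S$ and $Q'$ are supported within $\operatorname{supp}Q'$, and by Eq. 3 both have the conditionals $R(\cdot|c_j)$. Averaging Eq. 4 under each of them gives

$$D(S\,\|\,P)-D(S\,\|\,Q')=E_S\Big[\log\frac{Q'}P\Big]=\kappa=E_{Q'}\Big[\log\frac{Q'}P\Big]=D(Q'\,\|\,P). \tag{6}$$

Taking $S=Q$ shows that the decrease is $D(Q\,\|\,Q')$, which is positive unless $Q'=Q$. If a whole iteration brings no decrease, then $Q'=Q$ for every $j$. Eq. 6 then gives $D(S\,\|\,P)\ge D(Q\,\|\,P)$ for every $j$ and $S$, so $Q$ is stationary. □

The successive divergences are finite, non-increasing and non-negative, so they converge. This is the sense in which GMW assert convergence. Wiegerinck's algorithm is the case $n_j=1$, $C_{j1}=C_j$, where Eq. 1 holds trivially.

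## 5. Handling Events of Probability Zero

The proof of Theorem 1 is complete. This section concerns only GMW's *uniform convention*, under which a conditional of $Q$ given an event of probability zero is uniform on the instantiations consistent with that event. We first show that the descent claim can fail under this convention.

**Example 1** Take binary variables $A,B$ and the clusters $\{A\}$ and $\{B\}$, with initial potentials $\Phi_A=(1,0)$ and $\Phi_B=(\frac12,\frac12)$. Let $P\propto\Psi(a,b)$, where

$$\Psi(0,0)=3,\qquad\Psi(0,1)=1,\qquad\Psi(1,0)=e^{-M},\qquad\Psi(1,1)=e^{M}.$$

All hypotheses of Theorem 1 hold. Updating $\{B\}$ gives $\Phi_B=(3,1)$ and strictly lowers the divergence, so the initial $Q$ is not stationary. Updating $\{A\}$ next, with $Q(B|A=1)$ uniform, gives $\Phi_A=(1,3^{-1/2})$ for every $M$. The event $A=1$ now has probability $p=1/(1+\sqrt3)$. Over this iteration the divergence changes by $p(\frac34M-\frac14M)=pM/2$ plus a quantity independent of $M$. For large $M$ it increases.

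In the example an update enlarges the support of $Q$. This is the only way descent can fail. As in GMW's proof, we let a sum containing $-\infty$ equal $-\infty$.

**Theorem 2** *Under the hypotheses of Theorem 1, run VIP\* with the uniform convention for as long as it produces finite potentials. Every update preserves the three properties and satisfies $\operatorname{supp}Q\subseteq\operatorname{supp}Q'$. The other conclusions of Theorem 1 hold for every update and every iteration that leaves the support unchanged.*

**Proof:** When $Q(c_j)>0$ the convention is not invoked in computing $\Phi'_j(c_j)$. So Eq. 5 holds for these $c_j$ as before, and $Q'$ is positive on $\operatorname{supp}Q$.

Next let $P(x)=0$, say $\Psi_i(d_i)=0$, so that $Q(d_i)=0$. If $R(x)=0$ then $Q'(x)=0$. Otherwise $\Phi_j(c_j)=0$, and the convention gives $Q(d_i|c_j)>0=Q(d_i)$. Thus $\log\Psi_i$ is not omitted and lies in some $T_l$. Moreover $Q(d_i|c_{jl})>0$, since it is either uniform or equal to $R(d_i|c_{jl})$. Hence $\Phi'_{jl}(c_{jl})=0$, and again $Q'(x)=0$.

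Finally, if $\operatorname{supp}Q'=\operatorname{supp}Q$, then Eq. 4 requires Eq. 5 only where $Q(c_j)>0$. The proof of Theorem 1 then applies unchanged. □

Consequently the uniform convention allows at most $|\operatorname{supp}P|-|\operatorname{supp}Q|$ exceptional iterations. There are none when $Q$ and $P$ have the same zeros, which is the situation GMW arrange for deterministic constraints in their Section 5.

## 6. Discussion

The proof is short because it never has to find the best potential. Finding it involves the marginal of $Q$ on the cluster and the normalizing constant of $Q$, both of which vary with $\Phi_j$. GMW's entropy expansion, their lemma on un-normalized divergences and their rescaling argument all serve to control these two quantities. A deduction from Tran's theorem would likewise have to compute the marginal of $Q'$ and identify it with the optimal one. A constant conditional mean has the same average under every marginal, so none of this work is needed.

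Deterministic constraints need no separate argument either. Eq. 5 yields the constant mean and also determines where the new potential vanishes. Eq. 6 then yields descent, its exact amount, and stationarity.
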